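# Existence of Strongly Proper Optima in Stationary Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether the strongly proper optima generate the efficient set of a discounted multiobjective linear program that repeats the same bounded polyhedral constraints in every period, the initial vector being free. With one variable per period there is a dichotomy. Either almost every weight leads to a strongly proper optimum, or an open set of weights leads to none, and then the shadow prices are governed by a chaotic skew tent map. For a family with three constraints we determine exactly the discount factors for which each case occurs. Finally, for every $p\ge2$ and around every discount factor, we find an open set of programs with $p$ objectives and $p-1$ variables per period that have no strongly proper optimum.

**Keywords**—Multiobjective linear programming, Strongly proper optimum, Duality, Infinite horizon, Tent map.

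## 1. INTRODUCTION

This paper examines whether the strongly proper optima, which are central to the duality theory of Balbás, Jiménez and Heras [1], exist in stationary dynamic linear programs.

A Pareto optimum is strongly proper if it solves $p$ scalarized programs with linearly independent weights, $p$ being the number of objectives [1,2]. For these optima, [1] obtains complementary slackness conditions and an exact sensitivity formula, which go beyond the duality of Isermann [3,4]. It also shows that they generate the efficient set under hypotheses that include the isolation of the efficient extreme points, and it names discrete-time optimal control as a field of application. In the example of [1], however, the periods are not linked to one another. We therefore ask: *if consecutive periods are linked by a fixed finite system of inequalities, how many weights lead to a strongly proper optimum?*

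We assume that the system defines a bounded polyhedron and that the initial vector is a decision variable. We obtain three answers.

- With one variable per period, either almost every weight leads to a strongly proper optimum or an open set of weights leads to none. The strongly proper optima generate the efficient set exactly in the first case. The second case requires a chaotic optimal policy, with shadow prices following a map with only two slopes (Theorems 1 and 2).
- For the constraints $0\le x_{t+1}\le a\min\{x_t,1-x_t\}$, with $a>1$ and two natural objectives, there is no strongly proper optimum precisely when the discount factor satisfies $1/(a\min\{a,2\})\le\beta<1/a$ (Theorem 3).
- For every $p\ge2$ there is an open set of programs, with $p-1$ variables per period, in which every Pareto optimum has only one normalized weight (Theorem 4). For these programs the theory of [1] can give associated dual solutions only of Isermann's type.

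Several earlier results are close to the question. Finite multiobjective Markov decision processes have polyhedral efficient frontiers [5,6]. Cordiano, He and De Schutter [7] showed that an infinite-horizon control problem with polyhedral data can have a value function with infinitely many affine pieces; their example retains its kinks. The classical expansion of a parabola in iterates of the tent map, used in [8,9], is the boundary case $a=2$, $\beta=1/4$ of Theorem 3. Nishimura and Yano [10] found chaotic solutions of dynamic linear programs, and Khan and Mitra [11] studied how truncated unimodal policies change with the discount factor. To our knowledge, neither the dichotomy nor the absence of corners on an open set of data has been proved before.

Some of our tools are borrowed. Passing from an interval map to a piecewise affine factor is an idea of Milnor and Thurston [12], developed with weights by Rugh and Tan [13]. One step in Lemma 2 adapts Hofbauer's cutting times [14]. The variation used in Theorem 4 is in the spirit of the envelope theorem of Rincón-Zapatero and Santos [15].

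In Section 2 we define the programs and describe their optimal policies. Section 3 proves the dichotomy. In Section 4 we vary the discount factor and then all the data. The last section solves an example in the sequence space used in [1].

## 2. STRONGLY PROPER OPTIMA IN STATIONARY LINEAR PROGRAMMING

Let $0<\beta<1$. We consider the program

$$\min\ f(x)=\sum_{t=0}^\infty\beta^t(Cx_t+C'x_{t+1}),\qquad\text{s.t. } Ax_t+A'x_{t+1}\le z,\quad t=0,1,\dots, \tag{P}$$

where $x_t\in\mathbb R^d$ and $f(x)\in\mathbb R^p$. We always assume that $Q=\{(x,y):Ax+A'y\le z\}$ is bounded and that the feasible set $F$ is nonempty. Then $F$ is convex, and compact for coordinatewise convergence. After translating $Q$ into the positive orthant, (P) is a program of the type studied in [1], posed in $l_2(\mu)^d$ with $\mu(t)=\beta^t$.

A *weight* is a nonzero row vector $w\in\mathbb R^p_+$. Let $N(x)$ be the set of weights for which $x$ minimizes $wf$ on $F$. By separation, $N(x)$ is nonempty at every Pareto optimum. Following [1], if $T:\mathbb R^p\to\mathbb R^q$ is a positive linear surjection, then $x$ is a *proper $T$-optimum* when $Tf(x)\le Tf(x')$ for all $x'\in F$. This means that the rows of $T$ belong to $N(x)$. The optimum is *strongly proper* if one can take $q=p$, that is, if $N(x)$ has an interior point. A point with an associated dual solution $(T,G)$ is a proper $T$-optimum [1, Section 3].

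Let $W$ be the union of the sets $N(x)$ over all strongly proper optima. Without stationarity, $W$ can be very irregular. In the program $\min\sum\beta^tx_t(r_t,r_t-1)$, s.t. $0\le x_t\le1$, the weight $(1-\lambda,\lambda)$ gives $x_t$ the coefficient $\beta^t(r_t-\lambda)$. If $(r_t)$ is dense in a Cantor subset of $(0,1)$ of positive measure, then $W$ is dense but misses a set of positive measure.

In the rest of this section $d=1$. Let $I$ be the compact interval of feasible initial values, which we suppose nondegenerate. Then

$$Q\cap(I\times I)=\{(x,y):x\in I,\ l(x)\le y\le u(x)\},$$

where $l$ is convex, $u$ is concave, and both are piecewise affine. Let $V(x)$ be the maximum of $\sum\beta^tx_t$ over the feasible paths with $x_0=x$. This function is concave and continuous, and its derivative is the *shadow price*. Let $y^*$ be its smallest maximizer, and let $h(x)$ be the point of $[l(x),u(x)]$ nearest to $y^*$. By Bellman's equation, $h$ is an optimal policy:

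$$V(x)=x+\beta V(h(x))=\sum_{t=0}^\infty\beta^th^t(x). \tag{1}$$

Let $B$ be the finite set formed by the ends of $I$ and the points where the slope of $h$ changes.

Write the measure $\nu=-V''$ on the interior of $I$ as $\nu=\alpha+m$, with $\alpha$ purely atomic and $m$ nonatomic. The atoms are the kinks of $V$. Let $\Omega$ be the union of the open subintervals of $I$ that contain no atom. If $E$ is a Borel subset of a component of $I\setminus B$ on which $h$ has slope $a$, then (1) gives

$$\nu(E)=\beta|a|\,\nu(h(E)), \tag{2}$$

the right side being zero if $a=0$. The same formula holds for $\alpha$ and for $m$. In particular, preimages of $m$-null sets are $m$-null, and $h^{-1}(\Omega)\subset\Omega\cup B$.

We call a compact interval $K$ a *trap* if $h(K)\subset K$ and every orbit of $h$ meets $K\cup B$. For a trap, the last two properties give

$$m(K)=0\ \Rightarrow\ m=0,\qquad\qquad m(K\setminus\Omega)=0\ \Rightarrow\ m(I\setminus\Omega)=0. \tag{3}$$

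**LEMMA 1.** *Suppose that $m\ne0$. Then $h$ is concave. If its maximum $v$ is attained exactly on $[c_-,c_+]$, then*

$$h(v)<c_-\le c_+<v\le y^*.$$

*The interval $K=[h(v),v]$ is a trap, $\nu$ is finite on its interior, and every point of $B\setminus[c_-,c_+]$ interior to $K$ is an atom of $\nu$.*

**PROOF.** We first note that $h$ cannot be monotone on a trap. If it were, the even and the odd terms of each orbit in the trap would be monotone. There would then be only countably many itineraries with respect to the partition of $I$ into points of $B$ and components of $I\setminus B$. The points with a given itinerary form an interval on which, by (1), $V$ is affine. The trap would be $m$-null, and (3) would give $m=0$.

The sets $\{u<y^*\}$ and $\{l>y^*\}$ are disjoint and have convex complements. If both are nonempty, they are segments at opposite ends of $I$, and $h$ is monotone on $I$.

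If the first set is empty, then $h=\max\{l,y^*\}$ is convex. Let $c$ minimize $h$. To the left of $c$ the function $V\circ h$ is nondecreasing, so $V$ is strictly increasing there and $y^*\ge c$. Thus $[c,\max I]$ is a trap on which $h$ is monotone.

Consequently $h=\min\{u,y^*\}$, which is concave. Moreover $v>c_+$, since otherwise $h$ is monotone on the trap $[\min I,c_+]$. The concave function $h(x)-x$ is nonnegative at $\min I$, positive at $c_+$ and negative at $v$. It has a zero $\bar x\in(c_+,v)$ and is positive on $(\min I,\bar x)$, and $h(v)<\bar x$. It follows that $h(K)\subset K$, and that every orbit avoiding $\min I$ enters $K$. So $K$ is a trap. Since $h$ is not monotone on it, $h(v)<c_-$.

On $K$ we have $V'\ge0$, because $v\le y^*$. On $(c_+,v)$ we have $h'\le-a$ for some $a>0$, and $0\le V'=1+\beta h'\,(V'\circ h)$ almost everywhere. Hence $V'\le1/(\beta a)$ on $h((c_+,v))$, which is the interior of $K$. So $\nu$ is finite there.

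Finally, let $x\in B\setminus[c_-,c_+]$ be interior to $K$, and let $y=h(x)$. Since $y<y^*$, we have $V'(y+)>0$. The function $V(y)+V'(y+)(h-y)$ majorizes $V\circ h$, agrees with it at $x$, and has a concave kink there. By (1), $V$ has a kink at $x$. ∎

## 3. THE DICHOTOMY FOR ONE VARIABLE PER PERIOD

The main step is a lemma on interval maps. We use the theorem of Misiurewicz and Szlenk [16] that a continuous piecewise monotone self-map $\psi$ of a compact interval has topological entropy $\max\{0,\lim n^{-1}\log\operatorname{Var}\psi^n\}$. We also use the fact that entropy does not increase on passing to a factor. By a *skew tent map* we mean

$$\varphi(r)=\max\{R(b-r),\,S(r-b)\},\qquad b,S>0,\quad R>1,\quad \frac1R+\frac1S\ge1. \tag{4}$$

Since $S(R-1)\le R$, it maps $[0,Rb]$ onto itself.

**LEMMA 2.** *Let $\Sigma\subset(0,M)$ be finite and let $c\in\Sigma$. Let $D:[0,M]\to[0,M]$ be continuous, affine on each component of $(0,M)\setminus\Sigma$, strictly decreasing on $[0,c]$ and strictly increasing on $[c,M]$, with $D(c)=0$. Let $\sigma$ be a finite purely atomic measure on $(0,M)$. Assume that*

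*(H1) for every nonempty open interval $U\subset(0,M)$, some $D^n(U)$, $n\ge0$, meets $\Sigma$;*

*(H2) $\sigma(D(E))=|D'|\,\sigma(E)$ for every Borel subset $E$ of a component of $(0,M)\setminus\Sigma$, and each point of $\Sigma\setminus\{c\}$ is an atom of $\sigma$.*

*Then there are $k\ge1$ and a skew tent map $\varphi$ such that $J=(0,Rb)$ lies in $(0,M)$ and*

*(i) $D^k=\varphi$ on $[0,Rb]$, and $\varphi$ has positive entropy there;*

*(ii) $\sigma(J)=0$;*

*(iii) Lebesgue almost every point of $[0,M]$ has an iterate in $J$.*

**PROOF.** *Step 1. Light intervals.* Let $\delta>0$ be a lower bound for the masses of the points of $\Sigma\setminus\{c\}$. Let $s_-,s_+$ be the absolute slopes of $D$ on the two sides of $c$, and fix

$$\Lambda=1+\max\{s_-/s_+,\ s_+/s_-\},\qquad 0<\varepsilon<\frac{\delta}{M\Lambda}.$$

For an open interval $U$ put $\Phi(U)=\varepsilon|U|-\sigma(U)$, and write $\Phi(r)$ for $\Phi((0,r))$. Call $U$ *light* if $\Phi(U)>0$.

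A light interval contains no point of $\Sigma\setminus\{c\}$. If it does not contain $c$, its image is light by (H2). So, by (H1), for each light $U$ there is a first $n\ge0$ with $c\in D^n(U)$, and $D^n$ is affine on $U$ with some absolute slope $\rho$. The point $c$ divides $D^n(U)$ into two parts, which $D$ maps affinely onto intervals $(0,r_-)$ and $(0,r_+)$. Discarding the possible atom at $c$, we obtain

$$0<\Phi(U)\le\frac{\Phi(r_-)}{\rho s_-}+\frac{\Phi(r_+)}{\rho s_+}. \tag{5}$$

*Step 2. The map $\varphi$.* Light intervals exist, since otherwise $\sigma$ would dominate $\varepsilon$ times Lebesgue measure. By (5), the upper semicontinuous function $\Phi(r)$ has a positive maximum on $[0,M]$, say at $r_0$. Applying (5) to $U=(0,r_0)$ gives $1/(\rho s_-)+1/(\rho s_+)\ge1$.

From now on $n$ and $\rho$ refer to this interval. Let $b\in(0,r_0)$ satisfy $D^n(b)=c$, and put $k=n+1$. On $[0,r_0]$, the map $D^k$ is given by the formula in (4), with $\{R,S\}=\{\rho s_-,\rho s_+\}$. We have $R>1$, for otherwise $D^k$ would map $(0,b)$ into itself, and this interval would never meet $\Sigma$. Also $R\le1+R/S\le\Lambda$.

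*Step 3. Proof of (i).* Let $r_1\in[r_0,M]$ be the largest number such that $b$ is the only point of $(0,r_1)$ whose orbit meets $\Sigma$ at a time $\le n$. Then $D^k=\varphi$ on $[0,r_1]$. We claim that $Rb\le r_1$. Suppose not. Since $Rb=D^k(0)\le M$, we have $r_1<M$, so the orbit of $r_1$ meets $\Sigma$ at a first time $j\le n$.

Assume that $D^j(r_1)\ne c$. The map $D^j$ is affine on $[0,r_1]$, with absolute slope at most $M/r_1$. By (H2), $\sigma(\{r_1\})\ge\delta r_1/M$. Therefore

$$\sigma((0,r_0))\ge\sigma((0,b))=\frac{\sigma((0,Rb))}{R}\ge\frac{\delta r_0}{M\Lambda}>\varepsilon r_0,$$

which is impossible because $(0,r_0)$ is light.

Assume that $D^j(r_1)=c$. Then $j<n$, since $D^n$ is injective on $[0,r_1]$. The map $D^{j+1}$ sends $(b,r_1)$ affinely onto $(0,r_2)$, where $r_2=D^{j+1}(b)$. The point $r_2$ reaches $c$ at time $n-j-1<n$, so $r_2\ge r_1$. The interval $(0,r_2)$ avoids $\Sigma$ up to that time, and $D^{n-j}$ maps it onto $(0,S(r_1-b))$. By (H1) it is not mapped into itself, so $S(r_1-b)>r_2\ge r_1$. Together with $Rb>r_1$, this gives

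$$r_1=b+(r_1-b)>r_1\Big(\frac1R+\frac1S\Big)\ge r_1.$$

This contradiction proves the claim. From (H1) we now obtain that

$$\text{every nonempty open subinterval of }J\text{ has a }\varphi\text{-iterate containing }b. \tag{6}$$

Let $\bar r<b$ be the fixed point of the decreasing branch of $\varphi$. If $\varphi(Rb)\ge\bar r$, the images of $[\bar r,b]$ and of $[b,Rb]$ under $\varphi^2$ both contain $[\bar r,Rb]$. If $\varphi(Rb)<\bar r$, then $\varphi^2$ maps $[\bar r,Rb]$ into itself with slopes $R^2$ and $-RS$. In that case $RS>1$, since otherwise $(b,Rb)$ would violate (6). In both cases the variation of the iterates grows exponentially, so the entropy is positive.

*Step 4. Proof of (ii).* Define $\eta\ge0$ by $\eta(1/R+1/S)=\sigma(\{b\})$, and put

$$\psi(r)=r+\sigma((0,r))+\eta,\qquad b'=\psi(b)+\eta/R.$$

If $r\in J$ is not an atom, (H2) gives

$$\psi(\varphi(r))=R(b'-\psi(r))\ \text{ for }r<b,\qquad \psi(\varphi(r))=S(\psi(r)-b')\ \text{ for }r>b.$$

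Let $\zeta=(b/b')\psi$, and regard $\varphi$ as defined on $\mathbb R$. Since $\psi>0$, these formulas show that $\zeta(r)$ and $r$ lie on the same side of $b$, and that $\zeta(\varphi(r))=\varphi(\zeta(r))$.

For all $r\in J$ outside a countable set, the $\varphi$-orbit of $r$ avoids $b$ and the atoms. The orbits of $r$ and $\zeta(r)$ then lie on the same side of $b$ at all times, so no point between $r$ and $\zeta(r)$ ever reaches $b$. By (6), $\zeta(r)=r$. Thus the monotone function $\sigma((0,r))$ is affine on $J$ outside a countable set. It has no jumps in $J$, and so $\sigma(J)=0$.

*Step 5. Proof of (iii).* Let $O$ be the set of points having an iterate in $J$. Since $\varphi(J\setminus\{b\})\subset J$, a point $r\ne b$ lies in $O$ if and only if $D(r)$ does. Hence the sum $\sigma'$ of $\sigma$ and Lebesgue measure on $O$ satisfies (H2), and Step 1 applies to it.

Suppose that the complement of $O$ has positive measure. Then $\sigma'$ has light intervals for arbitrarily small $\varepsilon$. By (5), $\sigma'((0,r))<\varepsilon r$ for some $r$. But $\sigma'((0,r))\ge\min\{r,Rb\}\ge rRb/M$, a contradiction when $\varepsilon<Rb/M$. ∎

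We apply the lemma to the optimal policy, using $m$ as a coordinate.

**THEOREM 1.** *Let $d=1$ and let $I$ be nondegenerate. Then $m(I\setminus\Omega)=0$. If $m\ne0$, then $h$ has positive topological entropy. In that case there are also an open interval $U$ on which $V$ is continuously differentiable, a constant $\lambda_0$, an integer $k\ge1$ and a skew tent map $\varphi$ of positive entropy such that $\theta=V'-\lambda_0$ maps $U$ onto $(0,Rb)$ and*

$$\theta(h^k(x))=\varphi(\theta(x))\qquad\text{for all }x\in U\text{ with }\theta(x)\ne b.$$

**PROOF.** Suppose that $m\ne0$, and take $K$ from Lemma 1. By that lemma and (3), $M=m(K)$ is finite and positive. The function $\pi(x)=m([x,v])$ is continuous and nonincreasing from $K$ onto $[0,M]$, and it carries $m$ to Lebesgue measure.

By (2), $h$ maps $m$-null intervals to $m$-null intervals. So there is a continuous map $D$ of $[0,M]$ with $D\circ\pi=\pi\circ h$. Put $\Sigma=\pi(B\cap K)\cap(0,M)$ and $c=\pi(c_-)=\pi(c_+)$. Let $\sigma$ be the restriction to $(0,M)$ of the image of $\alpha$ under $\pi$. It is finite and purely atomic.

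The preimage under $\pi$ of a component of $(0,M)\setminus\Sigma$ is an interval on which $h$ is affine, with a slope $a\ne0$. By (2), $D$ has slope $1/(\beta a)$ on that component. For a subset $E$ of the component, $h(\pi^{-1}(E))=\pi^{-1}(D(E))$. Thus (2) for $\alpha$, together with the last assertion of Lemma 1, gives (H2).

If no iterate of a nonempty open interval met $\Sigma$, all iterates of $h$ would be affine on its preimage. Then $V$ would be affine there by (1), although this preimage has positive $m$-measure. So (H1) holds.

The map $D$ decreases on $[0,c]$ and increases on $[c,M]$, and $D(c)=\pi(v)=0$. Finally, $0<c<M$. Otherwise $D$ would be strictly monotone and would have countably many itineraries, contrary to (H1).

Apply Lemma 2 and put $U=\pi^{-1}(J)$. By (ii), $U\subset\Omega$ and $V'-\pi$ is constant on $U$. Now (i) gives the stated relation, and $h$ has positive entropy because $D$ is a factor of $h|_K$. By (iii), $m$-almost every orbit in $K$ enters $U$. Hence $m(K\setminus\Omega)=0$, and (3) completes the proof. ∎

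We can now answer the question of the introduction. Let $\mathcal E$ be the closed convex hull of the images under $f$ of the strongly proper optima.

**THEOREM 2.** *Let $d=1$, with any number of objectives. Then the boundary of $W$ has Lebesgue measure zero, and exactly one of the following holds.*

*(a) Almost every weight belongs to $W$, and $\mathcal E$ contains the image of every Pareto optimum.*

*(b) A nonempty open set of weights is disjoint from $W$, and the image of some Pareto optimum lies outside $\mathcal E$. Moreover $m\ne0$ for $Q$ or for $-Q$, so the corresponding policy and prices are chaotic as described in Theorem 1.*

**PROOF.** We have $f=\Gamma\kappa$, where $\kappa(x)=(x_0,\sum\beta^tx_t)$ and $\Gamma$ is a $p\times2$ matrix. If $f(F)$ is a point or a segment, then $W$ contains an open set of weights of full measure. Otherwise $\Gamma$ has rank two and $Y=\kappa(F)$ is a plane convex body. Call a point of $Y$ a *corner* if its normal cone is two-dimensional.

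The map $w\mapsto-w\Gamma$ is a linear surjection onto $\mathbb R^2$. It is open, and preimages of null sets are null. Hence a solution $x$ for a strictly positive weight is strongly proper if and only if $\kappa(x)$ is a corner. It remains to study the normal directions of $Y$. Replacing $Q$ by $-Q$ replaces $Y$ by $-Y$, so it suffices to consider the directions $(-\lambda,1)$. For these we must maximize $V(x)-\lambda x$.

Outside a countable set of values of $\lambda$, the maximizer $x(\lambda)$ is unique and, if it gives a corner, it remains optimal for all nearby values. On the set where $x(\lambda)$ does not give a corner, the map $x(\cdot)$ carries Lebesgue measure to $m$. By Theorem 1, $x(\lambda)\in\Omega$ for almost all of these $\lambda$, and then no nearby value is supported at a corner. Thus almost every weight is interior to $W$ or to its complement. If $m=0$ for both $Q$ and $-Q$, almost every weight belongs to $W$.

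It remains to prove the assertions about $\mathcal E$. If $W$ has full measure, every weight has the same minimum on $\mathcal E$ as on $f(F)$, by continuity. So $\mathcal E+\mathbb R^p_+=f(F)+\mathbb R^p_+$. Since $\mathcal E\subset f(F)$, every efficient value belongs to $\mathcal E$.

Otherwise, let $w$ lie in an open set $O$ of strictly positive weights disjoint from $W$. Suppose that $w$ attains on $\mathcal E$ its minimum over $f(F)$. Then some sequence of corners converges to a point of $Y$ that is optimal for $w$. That point is not a corner, so unit normals at these corners converge to the direction of $-w\Gamma$. Some corner is then optimal for a weight in $O$, a contradiction. Hence the solutions for $w$, which are Pareto optima, have images outside $\mathcal E$. ∎

The theorem gives a sufficient condition for (a) that can be read from the data.

**COROLLARY 1.** *Let $d=1$, and suppose that the edges of $Q$ that are neither horizontal nor vertical have absolute slopes in $[\ell,L]$, where $\ell>0$. If $\beta<1/(2L)$ or $\beta\ge1/\ell$, then (a) holds.*

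**PROOF.** In case (b), $R$ and $S$ are absolute slopes of $D^k$. So $1/R$ and $1/S$ are products of $k$ factors from $[\beta\ell,\beta L]$. By (4), $(\beta\ell)^k<1\le2(\beta L)^k$, and hence $\beta\ell<1$ and $\beta L\ge1/2$. ∎

## 4. SENSITIVITY TO THE DISCOUNT FACTOR AND TO THE DATA

Let $a>1$ and $\tau(x)=a\min\{x,1-x\}$. Consider the program

$$\min\ -\Big(\sum_{t=0}^\infty\beta^tx_t,\ \sum_{t=1}^\infty\beta^tx_t\Big),\qquad\text{s.t. }0\le x_{t+1}\le\tau(x_t),\quad t=0,1,\dots. \tag{7}$$

Here $I=[0,1]$ and $h=\min\{\tau,y^*\}$, with $y^*>0$. The weight $(1-\lambda,\lambda)$ leads to maximizing $V(x_0)-\lambda x_0$. Put

$$s=\frac1{\beta a},\qquad D_s(\lambda)=s|\lambda-1|.$$

For $a\ge2$, the next theorem shows that both bounds in Corollary 1 are sharp.

**THEOREM 3.** *If $1<s\le\min\{a,2\}$, then $V$ is continuously differentiable on $[0,1]$, it satisfies $V'\circ h=D_s\circ V'$, and program (7) has no strongly proper optimum. For every other $\beta\in(0,1)$, almost every weight belongs to $W$.*

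**PROOF.** Corollary 1 covers $s\le1$ and $s>2$, so let $1<s\le2$. Since $\beta a<1$, the series (1) shows that $V$ is Lipschitz. Differentiating (1) at the ends of $I$, we find

$$V'(0)=\frac s{s-1}>1,\qquad V'(1)=\frac{s-2}{s-1}\le0. \tag{8}$$

The maximum $v=\min\{a/2,y^*\}$ of $h$ is attained on $[c_-,c_+]=[v/a,1-v/a]$. Let $\gamma=V'(v-)\ge0$. By (1), $\nu$ has no mass in $(c_-,c_+)$, and $\nu(\{x\})=\nu(\{h(x)\})/s$ for $x\in(0,1)\setminus[c_-,c_+]$. Each of $c_-$ and $c_+$ has mass $\gamma/s$ if they are distinct, and their common value has mass $2\gamma/s$ if they coincide.

Suppose that $\gamma=0$. The largest atom is then at most $1/s$ times itself, so there are no atoms. Thus $V$ is continuously differentiable, and (1) gives $V'\circ h=D_s\circ V'$. The map $D_s$ on $V'(I)$ is a factor of $h$ and has entropy $\log s$, while $h$ has entropy at most $\log a$. Hence $s\le a$. By (8) and differentiability, each $x_0$ is optimal for at most one $\lambda\in[0,1]$. So there is no strongly proper optimum.

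Suppose that $\gamma>0$. Then $v<1$ by (8). If $v<a/2$, then $v=y^*$ is an atom of mass at least $\gamma$. Again the largest atom is at most $1/s$ times itself, which is now a contradiction. Hence $h=\tau$.

Let $k_n$ be the number of points that reach $1/2$ for the first time after $n$ steps. Each of them is an atom of mass $2\gamma s^{-n-1}$, so $\sum k_ns^{-n}<\infty$. On the other hand, $\tau^n$ has $1+k_0+\dots+k_{n-1}$ intervals of monotonicity, each of length at most $a^{-n}$. Therefore $\sum k_na^{-n}=\infty$, and $s>a$. These atoms are dense, because $\tau$ expands every interval that avoids $1/2$. So $\Omega$ is empty, $m=0$ by Theorem 1, and almost every weight belongs to $W$.

We have shown that $\gamma=0$ exactly when $s\le a$, and the theorem follows. ∎

When $1<s\le\min\{a,2\}$, the solutions can be written down from the prices. Let $\lambda\in[0,1]$ and $\lambda_t=D_s^t(\lambda)$. Suppose that $\lambda_t\ne1$ for all $t$, and let $\epsilon_t$ be the sign of $\lambda_t-1$. If $V'(x_0)=\lambda$ and $x_t=h^t(x_0)$, then $V'(x_t)=\lambda_t$. So $x_t\notin[c_-,c_+]$ and $x_{t+1}=a/2-a\epsilon_t(1/2-x_t)$. The only bounded solution of this recurrence is

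$$x_t=\frac12-\frac{a-1}2\sum_{j=0}^\infty\epsilon_t\epsilon_{t+1}\cdots\epsilon_{t+j}\,a^{-j-1}. \tag{9}$$

We now allow any number of objectives and perturb all the coefficients, including those that are zero.

**THEOREM 4.** *Let $p\ge2$ and $0<\beta_0<1$. There is a program (P) with $p$ objectives, $d=p-1$ variables and $3d$ inequalities per period, and discount factor $\beta_0$, with the following property. For all data $(A,A',z,C,C',\beta)$ sufficiently close to its own, $N(x)$ is a single ray at every Pareto optimum $x$. These programs have no proper $T$-optimum, and no associated dual solution $(T,G)$, with $T$ of rank $q\ge2$. In particular, they have no strongly proper optimum.*

**PROOF.** *Step 1. The reference program.* Choose a transcendental number $s$ with $1<s<\min\{2,\beta_0^{-1/2}\}$, and put $a=1/(\beta_0s)>s$. Let $V$ and $h$ correspond to (7) with these values.

For $t\ge1$, the number $D_s^t(0)$ is a polynomial in $s$ of degree $t$ with integer coefficients, so it differs from $1$. By (9) with $\lambda=0$, the function $V$ has the unique maximizer

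$$y^*=\frac a2-\frac{a-1}2\Delta(1/a),\qquad\text{where }\ \Delta(\omega)=1+\sum_{j=0}^\infty\epsilon_0\cdots\epsilon_j\,\omega^{j+1}.$$

The series $\Delta$ is the kneading determinant of $D_s$. By [12], the kneading determinant of a unimodal map of entropy $\log s$ has no zero with $|\omega|<1/s$. Hence $\Delta(1/a)>0$ and $y^*<a/2$. Also $y^*<1$, by (8). Since the maximizer is unique, the $h$-orbit is the only optimal path from a given initial value.

The reference program has the constraints $0\le x^i_{t+1}\le\tau(x^i_t)$, $i=1,\dots,d$, and the objectives

$$f_0=-\sum_t\beta_0^t\sum_{j=1}^dx_t^j,\qquad f_i=f_0+\sum_t\beta_0^t(x^i_t-\beta_0x^i_{t+1})=f_0+x_0^i.$$

Normalize the weights by $w_0+\dots+w_d=1$. In a solution for $w$, each coordinate follows $h$ and starts where $V'(x_0^i)=w_i$. Choose a compact interval $K\subset(0,1)$ whose interior contains both $\{0\le V'\le1\}$ and $h(K)$. It suffices to take its right end in $(y^*,1)$ and its left end small.

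*Step 2. Solutions of nearby programs.* Fix a vector $\bar y$ with equal, sufficiently small, positive coordinates. For $y_0\in K^d$, the path $(y_0,\bar y,\bar y,\dots)$ satisfies all the reference constraints with a uniform positive slack. It remains feasible when $y_0$ and the data are slightly changed. Nearby polyhedra $Q$ are uniformly bounded.

Let the data converge to the reference data, and let normalized weights converge to $w$. Then every coordinatewise limit of solutions is a reference solution for $w$. Indeed, mix any reference competitor with a small positive proportion of a path $(y_0,\bar y,\bar y,\dots)$. The mixture has uniform slack, so it is feasible for all sufficiently close data. Pass to the limit in the data, and then let the proportion tend to zero.

The same argument applies to paths that are optimal for prescribed initial vectors in $K^d$. In that case take $y_0$ to be the limit of those vectors, and replace the first term of the mixture by the prescribed one.

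Fix a small $\eta>0$. By compactness, for all sufficiently close data and all weights, every solution starts in $K^d$. Likewise, every path that is optimal from a vector $x_0\in K^d$ satisfies $|x_1^i-h(x_0^i)|\le\eta$. The tails of a solution are optimal from their initial vectors. Hence, by induction, every solution satisfies

$$x_t\in K^d,\qquad x^i_{t+1}\le y^*+\eta<a/2\qquad\text{for all }t\text{ and }i.$$

The slacks in $x^i_{t+1}\le ax_t^i$ and $x^i_{t+1}\le a(1-x_t^i)$ add up to $a-2x^i_{t+1}$, which is bounded away from zero. After shrinking the neighbourhood of the data, we can therefore select, for each $t$ and $i$, one of the two perturbed upper constraints so that all unselected constraints have a uniform positive slack.

*Step 3. Variations.* Let $x$ be a Pareto optimum of a nearby program, so that Step 2 applies to it. Let $A_t,A_t'$ be the square matrices formed by the rows selected at time $t$. Then $A_t'$ is close to the identity, and $A_t$ is close to a diagonal matrix with entries $\pm a$. For $\xi\in\mathbb R^d$, define $\xi_0=\xi$ and $A_t\xi_t+A_t'\xi_{t+1}=0$. For close enough data there are fixed numbers $\hat a>a$ and $\vartheta<1$ such that, in the maximum norm,

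$$\|\xi_t\|\le\hat a^t\|\xi\|,\qquad\beta\hat a\le\vartheta. \tag{10}$$

So $\Psi\xi=\sum\beta^t(C\xi_t+C'\xi_{t+1})$ defines a linear map $\Psi:\mathbb R^d\to\mathbb R^p$.

Let $\|\xi\|=1$ and fix a small $\rho>0$. For small real $\varepsilon\ne0$, let $n$ be the largest integer with $|\varepsilon|\hat a^n\le\rho$. The path equal to $x_t+\varepsilon\xi_t$ for $t\le n$, and to $\bar y$ afterwards, is feasible by Step 2. Its value is

$$f(x)+\varepsilon\Psi\xi+O(\beta^n)+O(|\varepsilon|\vartheta^n)=f(x)+\varepsilon\Psi\xi+o(\varepsilon),$$

because $\beta^n\le\vartheta^n\hat a|\varepsilon|/\rho$. Both signs of $\varepsilon$ are allowed, so $w\Psi=0$ for every $w\in N(x)$.

Finally, let $\Pi(f_0,\dots,f_d)=(f_i-f_0)_{i=1}^d$. For the reference data, $\Pi C=\mathrm{Id}$ and $\Pi C'=-\beta_0\mathrm{Id}$. For nearby data,

$$\Pi\Psi\xi-\xi=\sum_t\beta^t\big((\Pi C-\mathrm{Id})\xi_t+(\Pi C'+\beta\,\mathrm{Id})\xi_{t+1}\big).$$

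By (10), this has norm at most $\|\xi\|/2$ once the data are close enough, independently of $x$. Thus $\Psi$ has rank $p-1$, and $N(x)$ is a ray. ∎

## 5. AN EXAMPLE

The example of [1] is posed in $l_2(\mu)$ with $\mu(t)=e^{-t}$, and it has infinitely many strongly proper optima. With the same measure, consider

$$\max\Big(\sum_{t=0}^\infty x_te^{-t},\ \sum_{t=1}^\infty x_te^{-t}\Big),\qquad\text{s.t. }\ x_{t+1}-2x_t\le0,\quad x_{t+1}+2x_t\le2,\quad x_t\ge0.$$

This is program (7) with $a=2$ and $s=e/2\in(1,2)$. By Theorem 3 it has no strongly proper optimum. It is also a reference program in the proof of Theorem 4, so the same is true of all nearby programs.

For the weight $(1-\lambda,\lambda)$, the shadow prices are

$$\lambda_0=\lambda,\qquad\lambda_{t+1}=\frac e2|\lambda_t-1|,$$

and they remain in $[0,e/2]$. Give the two upper constraints the bounded multipliers

$$G_{1t}=\tfrac12\max\{\lambda_t-1,0\},\qquad G_{2t}=\tfrac12\max\{1-\lambda_t,0\}.$$

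They satisfy the dual constraints of the scalarized program with equality:

$$1+2(G_{10}-G_{20})=\lambda,\qquad 1+2(G_{1t}-G_{2t})=e\,(G_{1,t-1}+G_{2,t-1}),\quad t\ge1.$$

Along the optimal $h$-orbit, $G_{1t}>0$ implies $x_{t+1}=2x_t$, and $G_{2t}>0$ implies $x_{t+1}=2-2x_t$. So the complementary slackness conditions hold, and the optimal value of the scalarized program is

$$\sum_{t=0}^\infty e^{-t}\max\{1-\lambda_t,0\}.$$

For all but countably many $\lambda$, the primal solution is given by (9). For $\lambda=0$ it starts at $y^*\approx0.8327$ and has value approximately $1.0987$.

The efficient frontier is an affine image of an arc of the graph of $V$. The policy $h=\min\{2x,2-2x,y^*\}$ doubles the length of every interval that avoids the interior of its flat piece. By (1), every interval therefore contains a subinterval on which $V$ is affine. So line segments are dense in the frontier, but no two of them meet at an angle. Every scalarization has a bounded dual solution, while the dual program of [1] with $q=2$ has no associated solution.
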